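# Sharp thresholds for propagation in rank-one tensor completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a rank-one tensor of size $n\times\dots\times n$, with $N=n^d$ entries, observed on a random mask. Cifuentes and Li introduced three conditions on the mask, SR-, S- and GS-propagation, under which their semidefinite programs (SDPs) recover the tensor. They showed that $O(\sqrt{N\log n})$ observations suffice for all three. We ask how many observations each condition really costs. For $d=3$ we prove that there are three distinct sharp thresholds:
$$n^{3/2}\sqrt{\log n},\qquad \tfrac{2}{3\sqrt3}\,n^{3/2},\qquad 0.2898\ldots\, n^{3/2}.$$
The last constant is an explicit algebraic number, obtained by counting a family of edge-colored cubic graphs. For every $d\ge3$ we find the sharp threshold of SR-propagation. We also prove that SR-propagation is necessary for the SDP with fixed weights to recover every rank-one tensor. This determines the sample complexity of uniform recovery by that SDP, including its leading constant.

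## 1. Introduction

A rank-one tensor $T$ satisfies many relations of the form $T_{\alpha_1}T_{\alpha_2}=T_{\alpha_3}T_{\alpha_4}$. When the entries are nonzero, any three entries in such a relation determine the fourth. Knowledge can therefore spread from an observation mask $\Omega$ to the rest of the tensor.

Cifuentes and Li [10] turned this into three conditions on the mask:
$$\text{SR-propagation}\ \Longrightarrow\ \text{S-propagation}\ \Longrightarrow\ \text{GS-propagation}.$$
Under the first, their trace-minimization SDP recovers the tensor. Under the other two, they prove recovery after reweighting the objective in a way that may depend on the data.

In their counts for very small tensors, the three conditions hold for almost the same proportion of masks. For large random masks, their only bound is a sufficient one for the strongest condition. It is thus unclear whether the conditions differ asymptotically, and whether reweighting saves any observations.

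In this paper we show that the conditions do differ and that reweighting does save observations. For third-order tensors we find the exact cost of each condition.

### Contributions

Suppose that each entry is observed independently with probability $p$, and let
$$\kappa_d:=\sum_{1\le k<d/2}\binom dk .$$
We prove the following sharp thresholds for the expected number $pN$ of observations.

| Condition | Order | Threshold | Result |
|---|---|---|---|
| SR-propagation | $d\ge3$ | $\sqrt{N\log N/\kappa_d}$ | Theorem 2 |
| S-propagation | $d=3$ | $0.3849\ldots\sqrt N$ | Theorem 3 |
| GS-propagation | $d=3$ | $0.2898\ldots\sqrt N$ | Theorem 3 |

We also prove a converse to the exact recovery theorem of [10]. For any fixed positive weights, the SDP recovers all rank-one tensors with nonzero entries if and only if SR-propagation holds (Theorem 1). The first row of the table is therefore the sharp threshold for uniform recovery by the SDP itself.

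For $d\ge4$ we show that $(1+\varepsilon)\sqrt N$ observations give S-propagation, so its separation from SR-propagation holds in every order. We do not determine the constants for S- and GS-propagation when $d\ge4$.

The main difficulty is the lower bound in Theorem 3. Two known entries on a common line identify two whole slices, and a derivation may reuse this information many times. We control such reuse by a reduction process that is analyzed backwards in time.

### Related works

The best previous bound for these conditions is Theorem 2 in the revised version of [10]. It gives SR-propagation from $(1+o(1))\sqrt{8N\log n}$ observations. We replace $8$ by the optimal constant $d/\kappa_d$, which equals $1,1,\frac13,\frac27$ for $d=3,4,5,6$. Other deterministic conditions for rank-one completion appear in [11, 19].

The guarantees of [6, 14, 15] allow higher rank, but lose logarithmic factors at the scale $\sqrt N$. GS-propagation is a restricted form of derivation for parity equations. For random parity systems, the sum-of-squares degree was recently determined up to constant factors [16, 20]. Those results do not locate the thresholds studied here. As in [20], we encode a set of equations by the graph of the variables that occur twice.

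Propagation is a form of bootstrap percolation [5]. The closest work in spirit is that of Lubetzky and Peled [13], who obtain the threshold for stacked triangulations in a random complex from a Fuss–Catalan growth rate. Related sharp thresholds appear in [7, 12]. Our stacks are dual to their triangulations, but the process and the constants are different. Their lower bound uses algebraic shifting, whereas ours is combinatorial. We use the idea of Aizenman and Lebowitz [1] of looking for a witness of intermediate size, and a merging procedure in the spirit of [5].

Identifying indices through a giant component appears in the study of random triangular groups [4]. The collapse of these groups is shown in [3] to have a sharp threshold, without locating it. Obtaining a giant component from a large mean component size follows Spencer and Wormald [17]. Our diagrams for S-propagation are the melonic graphs of [9], and our enumeration uses a substitution argument in the style of Tutte [18].

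### Notation

Let $[n]=\{1,\dots,n\}$. Unlike in [10], $n$ denotes the common side length. For $\alpha\in[n]^d$ and $I\subseteq[d]$, let $\alpha_I$ be the restriction of $\alpha$ to $I$. Let $v_\alpha\in\mathbb Z^{dn}$ be the concatenation of the unit vectors $e_{\alpha_1},\dots,e_{\alpha_d}$.

A *$p$-random* mask contains each tuple independently with probability $p$. It can be coupled to contain independent random masks whose parameters sum to at most $p$. The order $d$ is fixed, and *whp* means with probability tending to one as $n\to\infty$. Logarithms are natural.

## 2. Propagation conditions and tightness

In this section we recall the definitions of [10] and prove that SR-propagation characterizes uniform recovery.

Four distinct tuples form a *square* if $v_{\alpha_1}+v_{\alpha_2}=v_{\alpha_3}+v_{\alpha_4}$. They form a *generalized square* if all entries of $v_{\alpha_1}+\dots+v_{\alpha_4}$ are even.

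The set $\mathcal P_S(\Omega)$ is obtained from $\Omega$ by repeatedly adding the fourth member of a square whose other three members are present. The set $\mathcal P_{GS}(\Omega)$ is defined likewise with generalized squares. The set $\mathcal P_{SR}(\Omega)$ is the smallest $P\supseteq\Omega$ such that
$$\alpha,\alpha'\in\Omega,\quad \beta\in P,\quad v_\alpha+v_\beta=v_{\alpha'}+v_\gamma\quad\Longrightarrow\quad\gamma\in P. \tag{2.1}$$
If these four tuples are not distinct then $\gamma\in\{\alpha,\beta\}$, so only squares matter in (2.1). Each propagation condition says that the corresponding set is all of $[n]^d$. All three conditions are monotone in $\Omega$.

Given positive weights $w$, the relaxation of [10] is
$$
\begin{aligned}
\min_{x,X}\quad&\textstyle\sum_\alpha w_\alpha X_{\alpha\alpha}\\
\text{s.t.}\quad&x_\alpha=T_\alpha,\quad X_{\alpha\alpha}=T_\alpha^2&&\text{for }\alpha\in\Omega,\\
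&X_{\alpha_1\alpha_2}=X_{\alpha_3\alpha_4}&&\text{for every square},\\
&X\succeq xx^T.
\end{aligned}\tag{SDP}
$$
Trace minimization is the case $w=\mathbf 1$. The relaxation is *tight* if its unique optimum is $x=\operatorname{vec}T$, $X=xx^T$.

**Theorem 1.** *Fix positive weights $w$ and a nonempty mask $\Omega$. Then (SDP) is tight for every rank-one tensor with nonzero entries if and only if $\Omega$ satisfies SR-propagation.*

Sufficiency is due to [10]. We include a short proof of it.

*Proof.* Substitute $x_\alpha=T_\alpha y_\alpha$ and $X_{\alpha\gamma}=T_\alpha T_\gamma Y_{\alpha\gamma}$. The constraints become those of the all-ones tensor, and the objective becomes $\sum_\alpha w_\alpha T_\alpha^2Y_{\alpha\alpha}$. Write $P=\mathcal P_{SR}(\Omega)$.

For a feasible pair, $Y-yy^T$ is positive semidefinite and has zero diagonal on $\Omega$. Hence $Y_{\alpha\gamma}=y_\gamma$ for $\alpha\in\Omega$. A square as in (2.1) then gives $y_\beta=y_\gamma$, so $y=1$ on $P$. If $P=[n]^d$, it follows that $Y\succeq\mathbf 1\mathbf 1^T$, and $Y=\mathbf 1\mathbf 1^T$ is the unique optimum.

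Now suppose that $\beta\notin P$. Let $y$ be the indicator of $P$. For $\alpha\ne\gamma$, set $Y_{\alpha\gamma}=1$ if $v_\alpha+v_\gamma=v_\omega+v_\pi$ for some $\omega\in\Omega$ and $\pi\in P$, and set $Y_{\alpha\gamma}=0$ otherwise. The square constraints hold, since they involve only off-diagonal entries. Let the diagonal of $Y$ be $1$ on $\Omega$, $1/2$ at $\beta$, and $M$ elsewhere.

By (2.1), the rows of $Y-yy^T$ indexed by $\Omega$ vanish. The remaining block has diagonal entry $1/2$ at $\beta$ and at least $M-1$ elsewhere. It is positive definite for large $M$, so $(y,Y)$ is feasible.

Take the rank-one tensor $T_\alpha=\tau^{|\{k:\alpha_k\ne\beta_k\}|}$. As $\tau\to0$, the value of $(y,Y)$ tends to $w_\beta/2$, while that of the true tensor tends to $w_\beta$. So (SDP) is not tight for small $\tau>0$. ∎

## 3. The threshold for SR-propagation

In this section we treat all orders $d\ge3$. We first state the theorem, and then prove its two halves.

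### 3.1. Main theorem

**Theorem 2.** *Fix $d\ge3$ and $\varepsilon\in(0,1)$, and let $p_*=\sqrt{\log N/(\kappa_dN)}$. Whp, a $p$-random mask satisfies SR-propagation if $p\ge(1+\varepsilon)p_*$, and fails it if $p\le(1-\varepsilon)p_*$.*

Together with Theorem 1, this gives the following.

**Corollary 1.** *If $p\ge(1+\varepsilon)p_*$, then whp trace minimization recovers every rank-one tensor with nonzero entries. If $p\le(1-\varepsilon)p_*$, then whp no positive weights achieve this, even if they are chosen after seeing the mask.*

### 3.2. Above the threshold

By (2.1), if $\alpha,\alpha'\in\Omega$ agree outside $I$, then
$$(\alpha_I,\zeta)\in\mathcal P_{SR}(\Omega)\iff(\alpha'_I,\zeta)\in\mathcal P_{SR}(\Omega)\qquad\text{for all }\zeta\in[n]^{I^c}. \tag{3.1}$$

Let $\Gamma_k$ be the graph on $[n]$ that joins $\alpha_k$ and $\alpha'_k$ whenever $\alpha,\alpha'\in\Omega$ differ only in coordinate $k$. Suppose that $p=c/\sqrt N$. Each of the $n^{d-1}$ lines in direction $k$ independently contains exactly two observations with probability $(1+o(1))n^2p^2/2$. Whp these lines supply $(c^2/2+o(1))n$ independent uniform edges. Hence
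$$\text{for fixed }c'<c^2,\quad \Gamma_k\text{ can be coupled to contain }G(n,c'/n)\text{ whp}. \tag{3.2}$$

**Lemma 1.** *For each $c>1$ there is $\theta>0$, with $\theta\to1$ as $c\to\infty$, such that the following holds whp for $p=c/\sqrt N$. There are sets $A_1,\dots,A_d\subseteq[n]$ of size at least $\theta n$ such that $\mathcal P_{SR}(\Omega)$ contains every $\beta$ with $\beta_k\in A_k$ for some $k$.*

*Proof.* Expose two independent masks, with constants $(c+1)/2$ and $(c-1)/2$. Let $A_k$ be the largest component of $\Gamma_k$ for the first mask. It has the required size by (3.2) and the Erdős–Rényi theorem.

Whp the second mask meets $A=\prod_kA_k$. Then $A\subseteq\mathcal P_{SR}(\Omega)$ by (3.1).

Fix $k\ne l$ and $j\notin A_l$. In each of the $n^{d-2}$ planes in directions $k,l$, the second mask meets both $A_k\times\{j\}$ and $A_k\times A_l$ with probability at least a constant times $np\min(1,n^2p)$. The planes are independent, and these probabilities sum to at least a constant times $\sqrt n$. So whp such a plane exists for all $k,l,j$.

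Suppose that $\beta_k\in A_k$ and $\beta_l=j\notin A_l$. By (3.1) we may move coordinate $k$ freely within $A_k$. We may then use the plane above to move coordinates $k,l$ into $A_k\times A_l$. Repeating this takes $\beta$ into $A$. ∎

*Remark.* Lemma 1 gives S-propagation whp for every $c>1$. If no coordinate of $\beta$ lies in its set $A_k$, take $\alpha\in A$ and exchange the first coordinates of $\alpha$ and $\beta$. This gives a square whose three members other than $\beta$ lie in $\mathcal P_{SR}(\Omega)$.

*Proof of the first half of Theorem 2.* Choose $c$ so that $\theta^d(1+\varepsilon/2)^2>1$. Apply Lemma 1 to a first mask of parameter $c/\sqrt N=o(p_*)$. Let $\Omega_1$ be an independent mask of parameter $p_1=(1+\varepsilon/2)p_*$, and expose $\Omega_1\cap A$.

Call $I\subseteq[d]$ *small* if $1\le|I|<d/2$. There are $\kappa_d$ small sets, and each has $n^{|I|}p_1\to0$. The size of the projection of $\Omega_1\cap A$ to $I^c$ is binomial, and whp it is $(1+o(1))p_1|A|$. Condition on this for all small $I$.

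Fix $\beta$ with $\beta_k\notin A_k$ for all $k$. Consider the tuples $(\beta_I,\alpha_{I^c})$ with $I$ small and $\alpha\in\Omega_1\cap A$. They lie outside $A$, and there are $(1+o(1))\kappa_dp_1|A|$ of them.

If one of them lies in $\Omega_1$, then (3.1) connects $\beta$ to $(\alpha_I,\beta_{I^c})$, which is in $\mathcal P_{SR}(\Omega)$ by Lemma 1. The probability that none does is at most
$$\exp\big(-(1-o(1))\kappa_d\theta^dp_1^2N\big)=o(1/N).$$
A union bound over $\beta$ finishes the proof. ∎

### 3.3. Below the threshold

For a family $\mathcal F$ of sets of tuples, let $\mu(\mathcal F)=\sum_{U\in\mathcal F}p^{|U|}$. Let $\Delta(\mathcal F)=\sum p^{|U\cup U'|}$, summed over unordered pairs of distinct intersecting members. The Harris and Janson inequalities [2, Chapter 8] state that
$$\prod_{U\in\mathcal F}(1-p^{|U|})\le\Pr[\text{no member of }\mathcal F\text{ is contained in }\Omega]\le e^{-\mu(\mathcal F)+\Delta(\mathcal F)}. \tag{3.3}$$

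*Proof of the second half of Theorem 2.* Take $p=(1-\varepsilon)p_*$ and put $\lambda=p^2N$. Let $\mathcal F_\beta$ consist of:

- the singletons $\{\alpha\}$ such that $\alpha$ agrees with $\beta$ in at least $d/2$ coordinates;
- the pairs $\{\alpha,\alpha'\}$ that differ exactly on a small set $I$, with $\alpha_I=\beta_I$.

Call $\beta$ *isolated* if no member of $\mathcal F_\beta$ is contained in $\Omega$. A new tuple produced by (2.1) agrees with $\alpha$ wherever $\alpha$ and $\alpha'$ differ. So an isolated tuple is not in $\mathcal P_{SR}(\Omega)$. Let $Z$ be the number of isolated tuples.

The singletons contribute $O(\sqrt\lambda)$ to $\mu(\mathcal F_\beta)$, and each small set contributes at most $\lambda$. A tuple lies in $O(n^{(d-1)/2})$ of the pairs. Therefore, uniformly in $\beta,\beta'$,
$$\Delta(\mathcal F_\beta\cup\mathcal F_{\beta'})=O(\lambda pn^{(d-1)/2})=o(1).$$
By (3.3),
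$$\Pr[\beta,\beta'\text{ isolated}]\le\Pr[\beta\text{ isolated}]^2\exp\big(\mu(\mathcal F_\beta\cap\mathcal F_{\beta'})+o(1)\big).$$

Suppose that $\beta$ and $\beta'$ agree exactly on a set $J$ of size $j$. A common pair with $I\not\subseteq J$ has both its members prescribed on $I$, so such pairs contribute $O(\lambda/n)$. If $j=0$, there are only $O(1)$ common singletons, and $\mu(\mathcal F_\beta\cap\mathcal F_{\beta'})=o(1)$. If $j\ge1$, the inequality $\binom jk\le\frac jd\binom dk$ for $k\ge 1$ gives
$$\mu(\mathcal F_\beta\cap\mathcal F_{\beta'})\le\tfrac jd\kappa_d\lambda+O(\sqrt\lambda)\le(1-\varepsilon+o(1))\,j\log n.$$
It follows that
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+o(1)+\sum_{j=1}^d\binom djn^{-\varepsilon j+o(1)}=1+o(1).$$
Hence $Z>0$ whp. ∎

## 4. The thresholds for S- and GS-propagation

From now on $d=3$. This section has four parts. We state the theorem, introduce the diagrams that produce its constants, and then treat the two sides of the threshold.

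### 4.1. Main theorem

Let $a=0.25512\ldots$ be the real root of $3a^3-5a^2+5a-1=0$. Define
$$z_S=\frac{2}{3\sqrt3}=0.3849\ldots,\qquad z_{GS}=\sqrt{\frac{a(1-a)^2}{(1+a-a^2)^3}}=0.2898\ldots$$

**Theorem 3.** *Let $\Omega\subseteq[n]^3$ be $p$-random, where $p=zn^{-3/2}$ and $z>0$ is fixed.*

1. *Whp, S-propagation holds if $z>z_S$ and fails if $z<z_S$.*
2. *Whp, GS-propagation holds if $z>z_{GS}$ and fails if $z<z_{GS}$.*

We prove both statements together. Fix one of the two rules, let $z_*$ be its constant, and write $\langle K\rangle$ for the closure of $K$ under it.

### 4.2. Diagrams

A *point* is an index together with its position in $\{1,2,3\}$, called its *color*. A *triple* consists of one point of each color. A *configuration* $K$ is a finite family of triples, possibly with repetitions, and $V(K)$ is its set of points. The degree of a point is the number of triples that contain it. All maps preserve colors. Put
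$$\delta(K)=|V(K)|-\tfrac32|K|=\sum_{x\in V(K)}\big(1-\tfrac12\deg x\big). \tag{4.1}$$
A fixed $K$ without repetitions has on average $(1+o(1))z^{|K|}n^{\delta(K)}$ embeddings in $\Omega$.

If all degrees are at most two, we view $K$ as a graph. Its vertices are the triples, its *edges* are the points of degree two, and its *legs* are the points of degree one.

A *move* replaces a triple $(i,j,k)$ by three triples, using new points $i',j',k'$:
$$(i,j',k'),\quad(i',j',k'),\quad(i',j,k), \tag{M1}$$
$$(i,j',k'),\quad(i',j,k'),\quad(i',j',k). \tag{M2}$$
The colors may be permuted in (M1). For the GS rule both moves are allowed. **For the S rule only (M1) is allowed.**

Together with $(i,j,k)$, the triples in (M1) form a square and those in (M2) form a generalized square. Any three triples as in (M2), with $i\ne i'$, $j\ne j'$ and $k\ne k'$, form a *triangle* with *apex* $(i,j,k)$.

We use the following graphs.

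- A *diagram* is obtained by moves from one triple, called its *apex*. Its three legs are the points of the apex, and the apex lies in its closure.
- A *stack* is a diagram built without (M1). For the S rule, a stack is a single triple.
- A *chain* is obtained by moves from a *dipole* $\{(x,j,k),(y,j,k)\}$, up to permuting colors. Its legs form the ordered pair of *ends* $(x,y)$. The triple containing $x$ is its *head*.
- A *box* is a chain built without (M1). Equivalently, it consists of two stacks that share exactly two points, both lying in both apexes.

All these graphs are connected. In particular, an automorphism that fixes a leg is trivial. Let $f_t$ be the number of diagrams with $t$ triples, up to isomorphism, and let $F(z)=\sum_tf_tz^t$.

**Lemma 2.**

(a) *Removing the head is a bijection from chains of a given color with $t+1$ triples to diagrams with $t$ triples, up to isomorphism. It takes boxes to stacks. The apex of the resulting diagram is the head with $x$ replaced by $y$.*

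(b) *Every nonempty subfamily of a stack has at least three legs.*

(c) *The radius of convergence of $F$ is $z_*$.*

*Proof.* See Appendix A.1. ∎

### 4.3. Above the threshold

We use the following finite-type, rank-one case of [8, Theorem 3.1].

> Fix $c,M>0$. Partition $[n]$ into blocks $B$ of size at most $M$, with $c\sum_B|B|^2\ge2n$. Then whp the union of $G(n,c/n)$ with the cliques on the blocks has a component of size at least $\xi n$, where $\xi=\xi(c,M)>0$.

*Proof of Theorem 3 for $z>z_*$.* Write $z=z_0+2\varepsilon$ with $z_0>z_*$ and $\varepsilon>0$. Let $\Omega_0,\Omega_1,\Omega_2\subseteq\Omega$ be independent masks with constants $z_0,\varepsilon,\varepsilon$.

Call two points $x,y$ of color 1 *twins* if the slices of $\langle\Omega\rangle$ at $x$ and $y$ coincide. This is an equivalence relation. By the square rule, it holds as soon as $(x,j,k)$ and $(y,j,k)$ lie in $\langle\Omega\rangle$ for one pair $(j,k)$. So the ends of a chain of color 1 embedded in $\Omega$ are twins.

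*Step 1: many twins.* By Lemma 2, there is a finite set of pairwise nonisomorphic chains $C$ of color 1 with
$$\sigma:=\sum_C z_0^{|C|}\ge2+4/\varepsilon^2.$$
Let $Z_x$ count their embeddings in $\Omega_0$ with first end $x$. Chains have $\delta=1$, so $\mathbb E\sum_xZ_x=(\sigma+o(1))n$.

Let $U$ be the union of two embedded chains having $e$ distinct ends in total. By (4.1), $\delta(U)\le e/2$. Equality requires all ends to have degree one in $U$, and all other points to have degree two. In that case each chain is a component of $U$, so the two chains are disjoint or have the same triples. This has three consequences.

- If the chains share a triple, then $\delta(U)\le3/2$. Hence $\operatorname{Var}\sum_xZ_x=O(n^{3/2})$.
- If they have the same first end, then $\delta(U)\le1$. Hence $\mathbb E\sum_xZ_x^2=O(n)$.
- If they are distinct embeddings with the same ordered ends, then $\delta(U)\le1/2$. The expected number of such pairs is $O(\sqrt n)$.

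Let $D_x\le Z_x$ count the distinct second ends of the embeddings with first end $x$. Whp $\sum_xD_x=(\sigma+o(1))n$. Given $\eta>0$, the second-moment bound provides an integer $M$ with $\mathbb E\sum_xD_x\mathbf 1_{D_x>M}\le\eta n$. So with probability at least $1-\eta-o(1)$,
$$\sum_x\min(D_x,M)\ge(\sigma-2)n\ge4n/\varepsilon^2.$$

*Step 2: a giant class.* Join the two ends of each embedded chain, and take the components of the resulting graph on $[n]$. Keep those of size less than $M$ as blocks. Cut the others into blocks of size between $M$ and $2M$. Each block consists of twins, and $\sum_B|B|^2\ge4n/\varepsilon^2$.

The edges of the graph $\Gamma_1$ of $\Omega_1$ also join twins. By (3.2), we may assume that they contain $G(n,\varepsilon^2/(2n))$. The result quoted above gives whp a set $X$ of at least $\xi n$ mutual twins, determined by $\Omega_0$ and $\Omega_1$.

*Step 3: all entries.* The pairs $(j,k)$ with $(x,j,k)\in\Omega_2$ for some $x\in X$ form a random bipartite graph with edge probability of order $n^{-1/2}$. Whp it is connected. The common slice of $\langle\Omega\rangle$ at $X$ contains this graph and is closed under completing 4-cycles, so it is full.

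Whp every point of color 1 lies in some observed triple, and is therefore a twin of the points of $X$. Thus $\langle\Omega\rangle=[n]^3$ with probability at least $1-\eta-o(1)$. Since $\eta$ is arbitrary, the claim follows. ∎

### 4.4. Below the threshold

We need three lemmas. The first identifies the obstructions to a small closure. The second counts configurations that are close to diagrams. The third shows that removing the obstructions produces only configurations of this kind.

A set of triples is *linear* if distinct members share at most one point. A *piece* is a stack with at most one triple removed. A configuration is *dense* if it is a nonempty union of at most 12 pieces, possibly overlapping, and has $\delta\le1/2$.

**Lemma 3.** *If $H$ has no subfamily that is a box or is dense, then $\langle H\rangle$ is linear.*

*Proof.* See Appendix A.2. ∎

A *fragment* is a graph obtained from a disjoint union of diagrams by deleting triples and cutting edges into two legs. Fragments are closed under moves.

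A set $E$ of degree-two points of a configuration $K$ is *admissible* if splitting all other points into legs turns $K$ into a fragment. The empty set is always admissible. Let $\nu(K)$ be the minimum, over admissible $E$, of the number of points **of degree at most two** outside $E$.

By (4.1), $\delta(K)\le\nu(K)/2$. For two subfamilies of a common configuration,
$$\nu(K\cup K')\le\nu(K)+\nu(K'). \tag{4.2}$$
To see this, let $E,E'$ be optimal. Keep the points of $E$ that have degree two in the union, and the points of $E'$ outside $V(K)$. This set is admissible. Any other point of degree at most two is counted by $\nu(K)$ if it lies in $V(K)$, and by $\nu(K')$ otherwise.

Boxes and pieces are fragments with two and at most six legs, respectively. So a box has $\nu\le2$, a piece has $\nu\le6$, and a dense configuration has $\nu\le72$. Call $K$ *tame* if
$$\nu(K)+144\,\delta(K)\le6000.$$
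Every configuration with $\nu\le72$ is tame, and every tame configuration has $\delta<42$.

**Lemma 4.** *For $0<\rho<z_*$ there is a constant $C$ such that the number of tame sets $K\subseteq[n]^3$ with $t\ge1$ triples and $\delta(K)=\delta$ is at most*
$$\rho^{-t}(2t)^{C(1+|\delta|)}n^{3t/2+\delta}.$$

*Proof.* See Appendix A.3. ∎

**The reduction.** We construct sets $\Omega=H_0\supset H_1\supset\cdots$ and increasingly coarse equivalence relations $\sim_0,\sim_1,\dots$ on points. The relation $\sim_0$ is equality. We write $K/{\sim}$ for the configuration obtained by replacing points by their classes, keeping repetitions.

At step $s$, choose $Q_s\subseteq H_{s-1}$ of one of the following two kinds.

- **(R1)** $Q_s/{\sim_{s-1}}$ is a box. Identify its ends and delete its head.
- **(R2)** $Q_s/{\sim_{s-1}}$ is dense. Identify all its points of each color, and delete all but one of its triples.

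Each step deletes a triple. We stop when no step is possible.

Record the identifications in a forest on the original points. At step $s$, add edges labeled $s$ between points of $V(Q_s)$, so that the components become the $\sim_s$-classes. A step (R1) adds exactly one edge.

For $K\subseteq H_s$, define its *history* $\mathcal H(K,s)$ recursively. It is the smallest set of steps such that:

- it contains all labels on the forest path between any two $\sim_s$-equivalent points of $V(K)$;
- whenever it contains $r$, it contains $\mathcal H(Q_r,r-1)$.

Put $\widehat K=K\cup\bigcup_{r\in\mathcal H(K,s)}Q_r$, viewed on the original points. For distinct equivalent points $x,y$, define a history in the same way from the path between them. Let $W(x,y)$ be the union of its sets $Q_r$. Note that $x,y\in V(W(x,y))$.

**Lemma 5.** *Neither $\delta$ nor $\nu+144\delta$ is larger for $\widehat K$ than for $K/{\sim_s}$. Moreover, $W(x,y)$ is tame and has $\delta\le1$.*

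*Proof.* Write $\mathcal H=\mathcal H(K,s)$. Let $\approx_r$ be generated by the forest edges whose labels lie in $\mathcal H$ and are at most $r$. For $r\in\mathcal H$, the relations $\approx_{r-1}$ and $\sim_{r-1}$ agree on $V(Q_r)$. So $\approx_r$ arises from $\approx_{r-1}$ by the identification prescribed at step $r$. Define
$$K_r=K\cup\bigcup_{r'\in\mathcal H,\ r'>r}Q_{r'}\ \subseteq\ H_r,\qquad J_r=K_r/{\approx_r}.$$
Then $J_s$ is isomorphic to $K/{\sim_s}$, and $J_0=\widehat K$. We compare $J_{r-1}$ with $J_r$. They are equal unless $r\in\mathcal H$, so assume this and write $Q=Q_r/{\approx_{r-1}}$.

Some edge labeled $r$ lies on a forest path with all labels in $\mathcal H$ and both endpoints in $V(K_r)$. The edges of this path with labels above $r$ also have their endpoints in $V(K_r)$. Take the maximal subpath through our edge with labels at most $r$. Both its endpoints lie in $V(K_r)$. Hence $K_r$ meets at least one point of $Q$, and in case (R1) it meets both ends of $Q$.

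*Case 1: the step is (R2).* Suppose that $K_r$ meets $m\ge1$ of the three merged classes. Only the surviving triple of $Q_r$ can lie in $K_r$. If it does not, $\delta$ changes by $\delta(Q)-m$. If it does, then $m=3$ and the change is $\delta(Q)-3+\frac32$. Either way $\delta$ drops by at least $1/2$.

Take an optimal admissible set for $J_r$ and remove the three merged classes from it. Add the points of an optimal admissible set for $Q$ that have degree two in $J_{r-1}$. The result is admissible for $J_{r-1}$, and shows that $\nu$ increases by at most $\nu(Q)\le72$.

*Case 2: the step is (R1), and $K_r$ meets a point of $Q$ other than its ends.* Let $\bar Q$ be the box with its ends identified. By Lemma 2(a), it is a stack together with a copy of its apex. By Lemma 2(b), every nonempty proper subfamily of $\bar Q$ has at least three legs.

The set $R=Q_r\setminus K_r$ contains the head, so it is nonempty. If $R\ne Q_r$, adding $R$ to $J_r$ creates at most $(3|R|-3)/2$ points. If $R=Q_r$, it creates at most $\frac32|R|-2$ points. Separating the two ends creates one more. So $\delta$ drops by at least $1/2$.

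Splitting one point of $J_r$ raises $\nu$ by at most two. By (4.2), taking the union with $Q$ raises it by at most two more.

*Case 3: the step is (R1), and $K_r$ meets $Q$ only in its ends.* Here $\delta$ is unchanged. We show that $\nu$ does not increase.

If each end lies in at least two triples of $K_r$, then both ends have degree at least three in $J_{r-1}$. Add the box to an optimal fragment for $J_r$ as a new component.

Otherwise one end lies in just one triple of $K_r$. Attaching the box to that triple is a move (M1) followed by moves (M2). Perform these moves on an optimal fragment for $J_r$. This end and all inner points of the box become edges. The other end takes over the role and the degree of the merged point.

The three cases prove the first assertion.

For the second, let $K$ consist of two artificial triples, one containing $x$ and one containing $y$, whose other four points are new. The argument above applies unchanged if we add these triples to every $H_r$. When $x\sim_sy$, the configuration $K/{\sim_s}$ has $\delta=2$ and $\nu\le5$. Also $\widehat K=K\cup W(x,y)$. Removing $K$ from $\widehat K$ lowers $\delta$ by one and raises $\nu$ by at most two. ∎

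*Proof of Theorem 3 for $z<z_*$.* Fix $\rho\in(z,z_*)$ and distinct points $x_0,y_0$ of color 1. Let $L=\lceil\log^2n\rceil$. By Lemma 4, the expected number of tame subsets of $\Omega$ with parameters $t,\delta$ is at most
$$(z/\rho)^t\,(2t)^{C(1+|\delta|)}\,n^\delta.$$
For $t\le L^4$, the sum of this bound over half-integers $\delta\le\delta_0$ is at most $(z/\rho)^tn^{\delta_0+o(1)}$. Therefore whp:

- **(E1)** No tame subset of $\Omega$ has size in $(L,L^4]$.
- **(E2)** No tame subset of $\Omega$ with at most $L$ triples and $\delta\le1$ contains both points $x_0$ and $y_0$.

For (E2) we used symmetry: prescribing two points costs a factor $O(L^2/n^2)$. Assume (E1) and (E2), and run the reduction.

We claim that $|W(x,y)|\le L$ for all distinct $x\sim_sy$. We argue by induction on $s$, and assume the claim for $s-1$.

Let $K\subseteq H_{s-1}$ have $|K|\le36L$ and $\nu(K/{\sim_{s-1}})\le72$. Then $\widehat K$ is tame by Lemma 5. It is the union of $K$ and $O(L^2)$ sets $W(x,y)$, so it has $O(L^3)$ triples. By (E1),
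$$|K|\le|\widehat K|\le L. \tag{4.3}$$

A piece with more than $3L$ triples contains a piece of size in $(L,3L]$. To find one, repeatedly pass to its largest intersection with the three substacks given by the first move. By (4.3), every piece in $H_{s-1}/{\sim_{s-1}}$ thus has at most $3L$ triples. So (4.3) applies to $K=Q_s$, and $|\widehat Q_s|\le L$.

Now let $x\sim_sy$. The path between them has at most $3L$ edges labeled $s$, separated by at most $3L+1$ older paths. Hence $|W(x,y)|\le L+(3L+1)L$. Lemma 5 and (E1) improve this to $|W(x,y)|\le L$, which proves the claim.

Let $(H,\sim)$ be the final state. The claim, Lemma 5 and (E2) give $x_0\not\sim y_0$. By Lemma 3, $\langle H/{\sim}\rangle$ is linear.

Identifying points turns a square into a square or into two pairs of equal triples. The same holds for generalized squares. So the preimage of a closed set is closed.

After each step, every deleted triple lies in the closure of the remaining ones, modulo the current relation. This is immediate for (R2), and follows from Lemma 2(a) for (R1). Thus the preimage of $\langle H/{\sim}\rangle$ contains $\Omega$, and hence contains $\langle\Omega\rangle$.

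By linearity, this preimage cannot contain both $(x_0,j,k)$ and $(y_0,j,k)$. Propagation therefore fails. ∎

## Appendix A. Additional proofs

### A.1. Proof of Lemma 2

**(a)** We first show that diagrams can be rerooted. If $D$ is a diagram with apex $\gamma$ and $\alpha\in D$, then the family $D+\gamma-\alpha$ is a diagram with apex $\alpha$. It is a stack if $D$ is.

This is trivial for one triple. Otherwise the first move produces $\gamma_1,\gamma_2,\gamma_3$, which grow into diagrams $D_1,D_2,D_3$. Say $\alpha\in D_1$. The triples $\gamma,\gamma_2,\gamma_3$ arise from $\gamma_1$ by a move of the same type. So $\gamma+D_2+D_3$ is a diagram with apex $\gamma_1$. Substitute it for $\gamma_1$ in $D_1+\gamma_1-\alpha$, which is a diagram by induction.

A chain consists of diagrams $D,D'$ with apexes $\gamma=(x,j,k)$ and $(y,j,k)$. Reroot $D$ at the head, rename $x$ as $y$, and substitute $D'$ for the renamed $\gamma$. The result is the chain without its head, which is therefore a diagram with the stated apex. It is a stack if the chain is a box.

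Conversely, adding a head to any diagram gives a chain in which only one triple of the dipole was expanded. The two operations are inverse to each other.

**(b)** Let $U$ be a nonempty subfamily of a stack with substacks $\Sigma_1,\Sigma_2,\Sigma_3$. By induction, each nonempty $U\cap\Sigma_l$ has at least three legs. If one, two or three of these intersections are nonempty, then $U$ has at least $3$, $6-2$ or $9-6$ legs, respectively. This proves (b).

Suppose that all three intersections are nonempty and $U$ has exactly three legs. Then each $U\cap\Sigma_l$ has three legs, two of which are legs of $\Sigma_l$. Its complement in $\Sigma_l$ has at most two legs, and so is empty. Thus the $\Sigma_l$ are exactly the maximal proper subfamilies with three legs.

**(c)** Let $B(u)=\sum_tb_tu^t$ count stacks. For the S rule, $B(u)=u$. For the GS rule, the three substacks are determined by the stack, as just shown. They are distinguished by the color of the apex point that they contain. Hence $B=u+B^3$.

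We claim that the diagrams are exactly the graphs obtained from a stack by inserting a chain, or nothing, in each edge and each leg.

Such a graph is a diagram: insert dipoles by (M1), then expand them. Conversely, this class contains the single triple and is closed under moves. A move inside a chain gives a chain, and (M2) on a triple of the stack gives a larger stack. A move (M1) on a triple of the stack either inserts a dipole or appends one to an existing chain. Appending a dipole is itself a move (M1) on an end triple of that chain.

The representation is unique. Close the diagram by adding its apex as one more vertex. By (b) and Menger's theorem, each triple of the stack is joined to that vertex by three edge-disjoint paths. A triple in an inserted chain is separated from it by two edges. This determines the stack, and hence the chains.

By (a), each insertion has generating function $G=1+zF$. A stack with $t$ triples has $(3t+3)/2$ edges and legs in total, and has no nontrivial automorphism. Therefore
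$$G=1+\sum_tb_t\,(z^2G^3)^{(t+1)/2}=1+uB(u),\qquad\text{where }u=zG^{3/2}.$$

All coefficients are nonnegative, and $G(z)$ is the increasing limit of the iterates of this equation started at $1$. So $G(z)$ is finite exactly when some real $G\ge1$ is at least the right-hand side. The radius of convergence is therefore
$$\max_{u\ge 0\,:\,B(u)<\infty}\ \frac{u}{(1+uB(u))^{3/2}}.$$

For the S rule, the maximum is attained at $u^2=1/2$ and equals $2/(3\sqrt3)$.

For the GS rule, put $a=B(u)^2$, which ranges over $[0,1/3]$. Then $u^2=a(1-a)^2$ and $uB(u)=a-a^2$. The square of the expression is $a(1-a)^2/(1+a-a^2)^3$. Its derivative has the sign of $1-5a+5a^2-3a^3$. This polynomial is strictly decreasing and has its root in $(0,1/3)$. So the maximum is $z_{GS}$. ∎

### A.2. Proof of Lemma 3

Two copies of a triple form a dense configuration, so $H$ has no repetitions.

In a generalized square, each color pairs up the four triples by equality of points. If two colors admit the same pairing, then among any three of the triples, two share two points. This always happens for a square. Otherwise any three of the triples form a triangle whose apex is the fourth.

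Thus a linear set is S-closed, and it is GS-closed if it contains the apex of each of its triangles. For the S rule, $H$ is linear because it has no box, and we are done. We turn to the GS rule.

Two subsets of $H$ *interact* if their respective closures contain triples with at least two common points. Three subsets, not necessarily distinct, *interact* if their respective closures contain the three triples of a triangle.

Given $U\subseteq H$, start from its partition into singletons, and repeatedly unite interacting parts that are not all equal. Interaction is monotone. So the result is the finest partition in which interacting parts coincide, whatever the order of the steps. Call $U$ *linked* if this partition has one part. By monotonicity, a union of interacting linked sets is linked. In particular, stacks are linked.

**Claim.** *If $U$ is linked and $\delta(U)\ge1$, then $\langle U\rangle$ is linear. Each of its members lies in the closure of a linked union of at most four pieces.*

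The claim implies the lemma. Let $P$ be the union of the closures of all linked unions of at most four pieces in $H$. It contains $H$.

Take two members of $P$ with two common points, or three members forming a triangle. The union $U$ of their witnesses is linked and consists of at most 12 pieces. Since $U$ is not dense, $\delta(U)\ge1$. By the claim, the two members are equal, or the apex of the triangle lies in $P$, respectively. So $P$ is linear and closed.

*Proof of the claim.* Follow the merging procedure for $U$. Uniting two parts gives $\delta\le\delta_1+\delta_2-2$, and uniting three gives $\delta\le\delta_1+\delta_2+\delta_3-3$. So every part has $\delta\le3/2$, and the value of $\delta$ for a union is at most that of each constituent. Hence every part has $\delta\in\{1,3/2\}$.

Only two kinds of step are therefore possible.

- Three parts are united. They pairwise share only the relevant point of the triangle, and at most one has $\delta=1$.
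- Two parts with $\delta=3/2$ are united. They share exactly two points.

Call two points of a part $C$ *neighbors* if some member of $\langle C\rangle$ contains both. We prove the following for each part, by induction.

1. $\langle C\rangle$ is linear.
2. If $\delta(C)=3/2$, every member of $\langle C\rangle$ is the apex of a stack in $C$.
3. If $\delta(C)=3/2$, two points of different colors that have two common neighbors of the third color are neighbors.
4. If $\delta(C)=1$, there is a triple $\gamma^*$ such that every member of $\langle C\rangle$ is the apex of a stack in $C\cup\{\gamma^*\}$. Moreover, $\gamma^*$ is the apex of a triangle formed by apexes of stacks in $C$.

These statements are clear for singletons. Below we write $P_l=\langle C_l\rangle$.

*Uniting three parts.* Let $\gamma_l\in P_l$, for $l=1,2,3$, form a triangle with apex $\gamma$. Any two of $P_1,P_2,P_3,\{\gamma\}$ share exactly one point, so their union is linear.

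If a triangle in this union has two members in $P_l$, its third member has two points in $V(C_l)$ and so lies in $P_l$ too. Otherwise each member that lies in some $P_l$ shares two points with $\gamma_l$, and so equals it. The triangle then consists of three of $\gamma,\gamma_1,\gamma_2,\gamma_3$, and its apex is the fourth. So the union is closed, which gives (1).

Stacks for the three $\gamma_l$ combine into a stack for $\gamma$. This gives (2) and (4).

The new neighbor graph is obtained by gluing the three old ones along 3-cliques to the octahedron on the six points of the triangle. A violation of (3) is an induced 4-cycle, which must lie in one of these four graphs. The old graphs satisfy (3) by induction. In the octahedron, all points of different colors are neighbors.

*Uniting two parts.* If members of $P_1$ and $P_2$ shared two points, their stacks from (2) would form a box. So, up to symmetry, the interaction is a triangle
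$$\gamma_1=(i,j,k)\in P_1,\qquad \gamma_2=(i,j',k')\in P_1,\qquad\gamma_3=(i',j,k')\in P_2.$$
Its apex is $\gamma^*=(i',j',k)$. The two shared points are $j$ and $k'$, and they are not neighbors in $C_1$.

Nor are $j'$ and $k$ neighbors in $C_1$. A triple $(i'',j',k)\in P_1$ would have $i''\ne i$ by linearity. It would then form a triangle with $\gamma_1,\gamma_2$, whose apex is $(i'',j,k')$.

Hence $P_1\cup P_2\cup\{\gamma^*\}$ is linear. By (3), the point $i$ is the only common neighbor of $j,k'$ in $C_1$, and also the only common neighbor of $j',k$.

Consider a triangle in this union that lies in neither $P_1$ nor $P_2$.

- Suppose that it avoids $\gamma^*$. The member that is alone on its side contains $j$ and $k'$, so it is $\gamma_3$. The other two lie in $P_1$ and meet in $i$, so they are $\gamma_1,\gamma_2$.
- Suppose that it contains $\gamma^*$, and the other members meet $\gamma^*$ in $j'$ and $k$. They lie in $P_1$ and meet in $i$, so they are $\gamma_2,\gamma_1$.
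- Suppose that it contains $\gamma^*$, and another member meets $\gamma^*$ in $i'$. That member lies in $P_2$ and the third lies in $P_1$, so they meet in $j$ or $k'$. By linearity they are $\gamma_3$ and one of $\gamma_1,\gamma_2$.

In every case the apex is present. So the union is closed, and (1) and (4) hold. This completes the induction.

Finally, let $\gamma\in\langle U\rangle$, and let $\Sigma$ be its stack from (2) or (4). If $\Sigma\subseteq U$, it is the required witness. Otherwise replace $\gamma^*$ in $\Sigma$ by the three stacks from (4). Their union is linked and its closure contains $\gamma^*$. By induction on the construction of $\Sigma$, the result is a linked union of at most four pieces whose closure contains $\gamma$. ∎

### A.3. Proof of Lemma 4

Let $\mathcal G_b$ consist of the graphs obtained from a disjoint union of at most $b$ diagrams by deleting at most $b$ triples and then joining pairs of legs. This class is closed under moves. Adding a triple, deleting a triple or cutting an edge takes a member of $\mathcal G_b$ into $\mathcal G_{b+1}$.

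We first show that every fragment with $b$ legs lies in $\mathcal G_b$. Cutting an edge adds two legs, and the statement is additive over disjoint unions. So it suffices to treat a subfamily $R$ of a single diagram $D$. We use induction on $|D|+b$, the case $|D|=1$ being clear.

Let $D'$ be the diagram before the last move. Let $Y$ be the triangle created by that move, or, for (M1), the dipole formed by its first two triples.

- *The set $R$ splits $Y$.* Some triple of $Y$ has two edges to the other side. Switching its membership in $R$ lowers the number of legs by at least one. Apply induction, and then switch it back.
- *The set $Y$ is a triangle and is not split.* Then $R$ is a subfamily of $D'$, or arises from one by a move. The number of legs is the same.
- *The set $Y$ is a dipole contained in $R$.* If it is adjacent to another triple of $R$, then $R$ arises by a move from a subfamily of $D'$. Otherwise $R$ arises by adding two triples to a subfamily of $D'$ with $b-2$ legs.
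- *The set $Y$ is a dipole disjoint from $R$.* Then $R$ is isomorphic to a subfamily of $D'$, or arises by cutting an edge in such a subfamily with $b-2$ legs.

In each case $R\in\mathcal G_b$.

Now let $K$ be tame, with $t$ triples and $\delta(K)=\delta$. Take an optimal admissible set, and let $b\le3t$ be the number of legs of the resulting fragment. By (4.1),
$$\sum_{\deg x\ge3}(\deg x-2)=|\{x:\deg x=1\}|-2\delta\le\nu(K)-2\delta.$$
Hence
$$b\le2\nu(K)+3(\nu(K)-2\delta)=O(1+|\delta|).$$

So $K$ arises from at most $b$ diagrams, of total size at most $t+b$, by deleting at most $b$ triples and identifying points. The diagrams have at most $\frac32t+3b$ points, and $K$ has $\frac32t+\delta$. At most $3b-\delta$ identifications are therefore needed.

Since $\rho<1$, and $F(\rho)<\infty$ by Lemma 2(c), the numbers of choices are at most:

- $(1+F(\rho))^b\rho^{-t-b}$ for the diagrams;
- $(t+b+1)^b$ for the deleted triples;
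- $(3t)^{2(3b-\delta)}$ for the identifications;
- $n^{3t/2+\delta}$ for the names of the points.

Multiplying these bounds and summing over the possible values of $b$ proves the lemma. ∎
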